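# A Sharp Threshold for Joint Structure Estimation of Binary Markov Networks on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study graph selection by the joint $\ell_1$-penalized pseudo-likelihood with unpenalized main effects, a method proposed with hub networks in mind. For Ising models on forests with maximum degree $d$ and couplings at most $\beta$, we show that as $d\to\infty$ the method has a sharp threshold at $d\beta^2=\log d+O(\log\log d)$. Below the threshold, $O(\log p)$ observations recover every such forest on $p$ nodes, provided $d$ is fixed, the fields are bounded and the couplings are bounded away from zero. Above it, there are forests on which no choice of tuning parameter is consistent. Separate logistic regressions are consistent on every forest, so the failure comes from estimating jointly. With a vanishing tuning parameter, the joint method also fails on large Barabási–Albert trees with high probability, for zero fields and any fixed common coupling strength.

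KEY WORDS: Hub, Incoherence, Ising model, Lasso, Pseudo-likelihood, Scale-free network.

## 1 Introduction

Markov networks describe conditional dependence among discrete variables. Because their likelihood is intractable, the graph is often estimated from a penalized pseudo-likelihood. Neighborhood selection (Ravikumar et al., 2010) fits one $\ell_1$-penalized logistic regression per node. The joint structure estimator JOSE of Guo et al. (2010), like the procedure of Höfling and Tibshirani (2009), fits all the regressions together under a symmetry constraint.

Guo et al. motivate JOSE by networks with hubs. For a version without main effects, they prove selection consistency under an incoherence condition, with a sample size of order $q^3\log p$ for $q$ edges. Related guarantees are due to Xue et al. (2012) and Lee et al. (2015). These theorems assume incoherence, and leave open whether hubs are compatible with it.

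Several negative results are known for other estimators. Bento and Montanari (2009) show that neighborhood selection can fail on graphs with cycles once the coupling exceeds a multiple of $1/d$. In Gaussian models, the graphical lasso can fail where nodewise regression succeeds (Meinshausen, 2008), and its incoherence condition breaks down on a four-node star (Ravikumar et al., 2011). We know of no comparable analysis of the joint pseudo-likelihood on trees.

We find the range of validity of JOSE on forests, where neighborhood selection always succeeds. At weak coupling, the worst-case incoherence constant of JOSE is $\beta e^{d\beta^2/2}$, up to powers of $1+d\beta^2$. The critical coupling is therefore asymptotic to $\sqrt{(\log d)/d}$. Below it, the dependence on $q$ can be removed from the sample size. Above it, no sample size gives a guarantee.

The obstruction comes from hubs. A hub is nearly determined by its neighbors, so an edge between two hubs carries little information and is strongly biased by the penalty. The symmetry constraint passes this bias to other regressions, where it creates false edges.

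Section 2 sets up the problem and Section 3 states the threshold. Sections 4 and 5 treat explicit examples and scale-free networks, and Section 6 considers weighted criteria.

## 2 Methodology

### 2.1 Problem Setup and Neighborhood Selection

Let $X\in\{-1,1\}^p$ have probability function proportional to
$$\exp\Big(\sum_j\theta_{jj}x_j+\sum_{j<k}\theta_{jk}x_jx_k\Big).$$
We call the $\theta_{jj}$ *fields* and the $\theta_{jk}=\theta_{kj}$ *couplings*. The nonzero couplings define the graph, and $N(j)$ is the set of neighbors of $j$. Put $h_j(x)=\theta_{jj}+\sum_{k\ne j}\theta_{jk}x_k$. Given $n$ independent observations, let
$$l_j(\theta)=\frac1n\sum_{i=1}^n\{x_{ij}h_j(x_i)-\log 2\cosh h_j(x_i)\}.$$
Neighborhood selection maximizes $l_j-\lambda\sum_{k\neq j}|\theta_{jk}|$ separately for each $j$.

### 2.2 The Joint Criterion and Its Incoherence Constant

With $l=\sum_jl_j$, JOSE solves
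$$\max_{\theta\ \mathrm{symmetric}}\ l(\theta)-\lambda\sum_{j<k}|\theta_{jk}|. \tag{1}$$
This is criterion (6) of Guo et al. Their $0/1$ coding multiplies the couplings by four and changes the unpenalized main effects, so it only rescales $\lambda$. All our results concern (1), and not the variant without main effects.

Let $\eta_j=\operatorname{sech}^2h_j(X)$ at the true parameter $\theta^0$. The information matrix $Q=-E\nabla^2l(\theta^0)$ is positive definite and satisfies
$$w^{\mathsf T}Qw=\sum_jE[\eta_jg_j^2],\qquad g_j=w_{jj}+\sum_{k\ne j}w_{jk}X_k.$$
Let $S$ index the fields and the edges. For a vector $z$ indexed by the edges and extended by zero on the fields, define
$$I=\max_{\|z\|_\infty\le1}\|Q_{S^c,S}Q_{S,S}^{-1}z\|_\infty.$$
Let $I_0\le I$ be the value of this norm when $z$ holds the signs of the couplings. The inequality $I<1$ is condition (B) of Guo et al. with the main effects profiled out.

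### 2.3 Shares on a Forest

Let $w=Q_{S,S}^{-1}z$, extended by zero off $S$, and put $r_{jk}=E[\eta_jg_jX_k]$ for $k\ne j$. Then $E[\eta_jg_j]=0$ and $(Qw)_{jk}=r_{jk}+r_{kj}$. In particular,
$$r_{jk}+r_{kj}=z_{jk}\quad\text{on every edge}. \tag{2}$$
We call $r_{jk}$ the *share* of the edge $jk$ carried by node $j$.

Suppose the graph is a forest. For $k\in N(j)$, let $\mu_k$ be the law of $X_k$ after the edge $jk$ is deleted. The law of $X_{N(j)}$ is proportional to $\cosh(h_j)\prod_k\mu_k$. Reweighting it by $\eta_j$ gives a law $\nu_j\propto\operatorname{sech}(h_j)\prod_k\mu_k$, and
$$(r_{jk})_{k\in N(j)}=H_j\,(w_{jk})_{k\in N(j)},\qquad H_j=E[\eta_j]\operatorname{Cov}_{\nu_j}(X_{N(j)}). \tag{3}$$
Together, (2) and (3) form a linear system $Gw=z$ on the edges. The matrix $G$ is a Schur complement of $Q_{S,S}$, so it is positive definite.

Now let $m$ be a non-neighbor of $j$. If they lie in different components, then $r_{jm}=0$. Otherwise let $k$ be the neighbor of $j$ on the path to $m$. The mean of $X_m$ given $X_{N(j)}$ is an affine function of $X_k$. Writing $b_{km}$ for its slope, we obtain
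$$r_{jm}=b_{km}r_{jk}. \tag{4}$$
Slopes multiply along paths. Across an edge with coupling $t$, the slope has the form $\{\tanh(u+t)-\tanh(u-t)\}/2$, so its absolute value is at most $\tanh|t|$.

In a separate regression, (2) is replaced by $r_{jk}=z_{jk}$. By (4), its incoherence constant is at most $\max\tanh|\theta_{jk}|<1$ on every forest. We do not claim this elementary fact as new; see Bento and Montanari (2009) and Meng et al. (2021) for related calculations. In the joint problem, only the sum of the two shares is constrained.

## 3 Theoretical Properties

Let $\mathcal F(d,\beta)$ be the class of models on forests of any size, with maximum degree at most $d$, couplings at most $\beta$ in absolute value, and arbitrary fields. Let $I(d,\beta)$ be the supremum of $I$ over this class. Call a model *homogeneous* if its fields vanish and its nonzero couplings are all $\pm\beta$. Throughout, $L=d\beta^2$ and $\rho=\tanh\beta$.

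**Theorem 1** *(Incoherence). There are absolute constants $c,C>0$ such that, if $d\ge2$ and $\beta(1+L)^2\le c$, then*
$$c\,\beta e^{L/2}(1+L)^{-C}\ \le\ I(d,\beta)\ \le\ C\,\beta e^{L/2}(1+L)^{6}.$$
*The lower bound is already met by $I_0$ for a homogeneous tree.*

**Theorem 2** *(Structure estimation). There is an absolute constant $C_0$ such that the following hold for all sufficiently large $d$.*

*(a) Let $d\beta^2\le\log d-C_0\log\log d$ and $U<\infty$. There are constants $C_1,C_2$, depending only on $d$ and $U$, with the following property. Take any model in $\mathcal F(d,\beta)$ with fields bounded by $U$ and smallest nonzero absolute coupling $\theta_{\min}$. If*
$$t\ge\log p,\qquad \lambda=C_1\sqrt{t/n},\qquad n\ge C_2t/\theta_{\min}^2,$$
*then JOSE recovers the graph and the signs with probability at least $1-e^{-t}$.*

*(b) Let $d\beta^2\ge\log d+C_0\log\log d$. For every $\epsilon>0$, some model in $\mathcal F(d,\beta)$ with zero fields satisfies*
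$$\limsup_{n\to\infty}P\{\text{for some }\lambda\ge0,\text{ a solution of (1) has the correct graph}\}\le\epsilon.$$

*In contrast, suitably tuned neighborhood selection is consistent for every fixed model on a forest.*

Part (b) covers every tuning rule, including cross-validation and an oracle choice. It concerns the graph selected by (1) itself, without later thresholding. The proofs are given in the Appendices.

## 4 Examples

In a homogeneous forest, we may flip spins so that all couplings are positive, and then $z=\mathbf 1$. Let $T_D$ be a sum of $D$ independent fair signs. At a node of degree $D$, the matrix $H_j$ has diagonal entries $a_D$ and off-diagonal entries $-a_D\omega_D$, where
$$a_D=\frac{E\operatorname{sech}(\beta T_D)}{\cosh^D\beta},\qquad s_D:=1-(D-1)\omega_D=\frac{E[T_D^2\operatorname{sech}(\beta T_D)]}{D\,E\operatorname{sech}(\beta T_D)}. \tag{5}$$
Lemma 3 shows that $\omega_D\ge0$. We repeatedly use the standard fact that a positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. It gives $w\ge0$ here.

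**Example 1: Chain Network.** Take a homogeneous chain on three nodes. Since $a_2s_2=a_1\operatorname{sech}2\beta$, each end node carries the share $1/(1+\operatorname{sech}2\beta)=(1+\rho^2)/2$. By (4), $I_0=\rho+\rho^3$, which exceeds one when $\rho\ge0.683$.

**Example 2: Hub with Leaves.** In any homogeneous tree, let $k$ be a leaf attached to a node $j$ of degree $D$. Then $r_{kj}=a_1w_{jk}$ and $r_{jk}\le a_Dw_{jk}$, so $r_{kj}\ge a_1/(a_1+a_D)$. If $j$ has two leaves, (4) and (5) give
$$I_0\ge\frac{2\rho}{1+(\cosh\beta)^{2-D}}.$$
When $\rho>1/2$, one sufficiently large hub with two leaves thus violates incoherence.

**Example 3: Weakly Coupled Star.** Take a star with zero fields, two couplings equal to $\beta$, and $d-2$ couplings equal to $d^{-1/2}\le\beta$. Let $\beta\to0$.

Under $\prod\mu_k$, the local field $h$ of the hub converges to a standard normal. Hence $E\eta$ and $\operatorname{Cov}_\nu(h,\tanh h)$ have positive limits at the hub. Lemma 1 then gives $H(k,m)\le-c\,\theta_k\theta_m$ for distinct leaves with couplings $\theta_k,\theta_m$.

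Since the diagonal of $G$ is at most two, every edge has $w\ge1/2$. The equation for a strong edge now gives $w\ge c\beta\sqrt d$ on that edge. The pair formed by the two strong leaves shows that $I_0\ge c\beta^2\sqrt d$. Couplings of order $d^{-1/4}$ are therefore enough to violate incoherence on a star.

**Example 4: Cascade Network.** Fix $B\ge\beta$, let $C_B$ be the constant in Lemma 3, and set
$$\Delta=\lceil2C_B/\beta^2\rceil,\qquad D_i=3+i\Delta.$$
The cascade $F_m$ has a root $o$ at level $0$. A node at level $i\le m$ has $D_i-1$ children, and level $m+1$ consists of leaves. The cascade is *pendant* in a tree if it is joined to the rest of the tree by a single edge $oo'$. Nodes at level $i\le m$ then have degree $D_i$.

On the edges between the two largest kinds of hub, $w$ is exponentially large in $D_m\beta^2$. Proposition 2 shows that only a polynomial factor is lost on the way to the root. This example attains the lower bound in Theorem 1.

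## 5 Application to Scale-free Networks

In the Barabási–Albert tree, each new node chooses one parent, with probability proportional to one plus that parent's number of children.

**Theorem 3** *(Scale-free trees). On the Barabási–Albert tree with $p$ nodes, consider either*

*(i) a homogeneous model with any fixed $\beta>0$; or*

*(ii) the parameter distribution simulated by Guo et al., in which the $0/1$-coded main effects and edge interactions are independent and uniform on $[-1,-0.5]\cup[0.5,1]$.*

*Then $I_0\to\infty$ in probability as $p\to\infty$. Consequently, with probability tending to one, the model drawn has the following property: as $n\to\infty$, any tuning rule with $\lambda_n\to0$ in probability recovers the graph with probability at most $1/2+o(1)$.*

At weak coupling, the proof relies on rare subtrees and needs very large $p$. The theorem does not conflict with the simulations of Guo et al. at $p=100$.

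## 6 Extension to Weighted Criteria

In the Gaussian setting, Peng et al. (2009) give hubs more weight. Consider the analogous criterion, with $l$ replaced by $\sum_j\alpha(|N(j)|)\,l_j$ for a positive function $\alpha$ of the true degree. This multiplies $H_j$ by $\alpha(|N(j)|)$ and preserves (2) and (4).

For nondecreasing $\alpha$, the bound $W_m$ in Proposition 2 is multiplied by $\alpha(3)/\alpha(D_m)$, as noted in its proof. With $\alpha(D)=D$, the constant $I_0$ therefore still diverges on cascades when $d\beta^2=(3+\epsilon)\log d$. For fixed $\beta$, a nondecreasing weight can keep $I_0\le1$ on all homogeneous trees only if
$$\alpha(D)\ge(\cosh\beta)^{D-O(\log D)}.$$

A suitable weight does repair the homogeneous case. With $\alpha(D)=1/(a_Ds_D)$, the system is solved by $w\equiv1/2$. Every share is then $1/2$, and $I_0\le\rho$. This weight depends on the unknown degrees and on $\beta$.

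## Appendix I: Main Propositions and Proofs of Theorems

Propositions 1 and 2 bound the shares from above and below. Propositions 3 and 4 convert these bounds into statements about selection, by standard arguments. Proposition 3 uses the witness and fixed-point method of Ravikumar et al. (2010, 2011). Proposition 4 follows the necessity arguments of Zhao and Yu (2006), Wainwright (2009), and Bento and Montanari (2009).

The constants $c,C$ may change from line to line. Write $v_j=\operatorname{Var}(X_j)$.

**Proposition 1** *(Upper bound on shares). If $\beta(1+L)^2\le c$, the model lies in $\mathcal F(d,\beta)$, and $\|z\|_\infty\le1$, then on every edge*
$$|r_{jk}|+v_jv_k|w_{jk}|\le C(1+L)^6e^{L/2}.$$

**Proposition 2** *(Cascades). Let $0<\beta\le B$ and $m\ge1$. Suppose $F_m$ is pendant in a tree model whose marginal law on $F_m\cup\{o'\}$ is homogeneous with coupling $\beta$. Then*
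$$I_0\ge\frac\rho2(W_m-1),\qquad W_m=c\,m^{-C}(\cosh\beta)^{D_m},$$
*where $c,C$ depend only on $B$. The same bound holds when the marginal law lies in a sufficiently small neighborhood of the homogeneous one. That neighborhood does not depend on the rest of the tree.*

**Proposition 3** *(Sufficiency). Suppose the degree is at most $d$, all parameters are bounded by $U$, $I_0\le1-\tau$ for some $\tau>0$, and $\|Q_{S,S}^{-1}\|_\infty\le K$. Then the conclusion of Theorem 2(a) holds for every sufficiently large $C_1$ and a corresponding $C_2$. The requirements on these constants depend only on $d,U,\tau,K$. The same is true for a separate regression, with its own information matrix.*

**Proposition 4** *(Necessity). For a fixed model with $I_0>1$, there is $\lambda_0>0$ such that*
$$\limsup_{n\to\infty}P\{\text{for some }\lambda\in[0,\lambda_0],\text{ a solution of (1) has the correct graph}\}\le\tfrac12.$$

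**Proof of Theorem 1.** By (4), $I$ is at most $2\beta$ times the largest absolute share. Proposition 1 gives the upper bound.

For the lower bound, take $B=1$ and let $m$ be the largest integer with $D_m\le d$. If there is no such $m\ge1$, then $L$ is bounded and Example 1 suffices, since it has $I_0\ge\rho$.

Otherwise $m\le L$ and $(\cosh\beta)^{d-D_m}\le e^{\Delta\beta^2/2}\le C$. Also $(\cosh\beta)^d\ge e^{L/2-L\beta^2/12}\ge ce^{L/2}$. Thus $W_m\ge c(1+L)^{-C}e^{L/2}$. Either Example 1 or the homogeneous tree $F_m\cup\{o'\}$ has
$$I_0\ge\max\{\rho,\ \rho(W_m-1)/2\}\ge\rho W_m/3.\qquad\square$$

**Proof of Theorem 2.** The classes increase with $\beta$, so it suffices to take $L=\log d\pm C_0\log\log d$. Theorem 1 applies for large $d$, and $\beta e^{L/2}=L^{1/2}(\log d)^{\pm C_0/2}$. If $C_0$ is large, then $I(d,\beta)\le1/2$ at the lower value, while some homogeneous tree has $I_0>1$ at the upper value.

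(a) The variances $v_j$ and $E\eta_j$ are bounded below in terms of $d$ and $U$. Proposition 1 therefore bounds the edge coordinates of $Q_{S,S}^{-1}z$ when $z$ vanishes on the fields. The identity $E[\eta_jg_j]=0$ bounds its field coordinates.

A general $z$ with $\|z\|_\infty\le1$ reduces to this case. Indeed, subtract from the solution the vector with field coordinates $z_{jj}/E\eta_j$ and zero edge coordinates. This cancels the field part of the right side and changes its edge part by a bounded amount. Hence $\|Q_{S,S}^{-1}\|_\infty\le K(d,U)$, and Proposition 3 applies.

(b) Take the tree with $I_0>1$ and its constant $\lambda_0$. Form a forest from $M$ disjoint copies of it and one isolated edge. Give that edge a coupling $\theta_*\in(0,\beta]$ with $2\tanh\theta_*<\lambda_0$.

Suppose a solution of (1) has the correct graph. By the Karush–Kuhn–Tucker (KKT) conditions, its restriction to each component solves (1) for that component alone. The components are independent. By Proposition 4, the probability of success with some $\lambda\le\lambda_0$ is at most $2^{-M}+o(1)$.

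For the isolated edge, the derivative of $l$ at coupling zero, with fitted fields, is twice the sample covariance. This converges to $2\tanh\theta_*<\lambda_0$. With probability tending to one, the edge is therefore omitted for all $\lambda>\lambda_0$. Choose $M$ with $2^{-M}\le\epsilon$.

The assertion about neighborhood selection follows from Section 2.3 and Proposition 3, with $t\to\infty$ and $t/n\to0$. $\square$

**Proof of Theorem 3.** We use the following result of Rudas et al. (2007). For every finite rooted tree $F$, the fraction of nodes in the Barabási–Albert tree whose subtree of descendants is isomorphic to $F$ converges to a positive limit. Distinct copies of $F$ of this kind are disjoint.

In case (i), every fixed $F_m$ is thus pendant with probability tending to one. Since $W_m\to\infty$ as $m\to\infty$, Proposition 2 gives the claim.

In case (ii), fix $m$ and take $\beta=1/4$. Let $F'$ consist of $F_m$ and a path $o'=o_1,\dots,o_\ell$ above its root. Denote the $0/1$-coded parameters by $\vartheta$. The couplings are $\vartheta_{jk}/4$ and the fields are $\vartheta_{jj}/2+\sum_{k\in N(j)}\vartheta_{jk}/4$.

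Working down from $o_\ell$, assign interactions $\pm1$ to the edges of $F'$. Do so in such a way that their sum at every node other than $o_\ell$ belongs to $\{\pm1,\pm2\}$. At each such node, let $\vartheta_{jj}$ be minus half that sum. These values lie in the support of the parameter distribution, and they make all the corresponding fields zero.

Summing out a node with effective field $u$ across a coupling $t$ adds $\operatorname{artanh}(\tanh t\tanh u)$ to its neighbor's field. This is at most $\min(|t|,|u|\tanh|t|)$ in absolute value. The influence of the rest of the tree on $o'$ thus decays geometrically in $\ell$, uniformly in the parameters outside $F'$.

Choose $\ell$ large, and then a small neighborhood of the assigned values. After spin flips, which preserve $I_0$, Proposition 2 applies throughout this neighborhood. Each copy of $F'$ falls in it independently, with a fixed positive probability. Some copy therefore does so with probability tending to one. As $m$ is arbitrary, $I_0\to\infty$ in probability.

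The last assertion follows from Proposition 4. $\square$

## Appendix II: Proofs of Propositions

**Lemma 1** *(Reweighted covariances). Let $Y_1,\dots,Y_D$ be signs with law $\nu\propto\operatorname{sech}(h)\prod_k\mu_k$, where $h=u+\sum_k\theta_kY_k$ and $0<|\theta_k|\le\beta\le1$. Let $V_k>0$ be the variance of $\mu_k$, and put*
$$\sigma^2=\sum_k\theta_k^2V_k,\qquad\kappa=E_\nu\operatorname{sech}^2h-\operatorname{Var}_\nu(\tanh h).$$
*Then, with absolute implied constants and $k\ne m$,*
$$\operatorname{Var}_\nu Y_k=V_k\{1+O(\beta)\},\qquad\operatorname{Cov}_\nu(Y_k,Y_m)=-\theta_k\theta_mV_kV_m\{\kappa+O(\beta)\},$$
$$\operatorname{Cov}_\nu(h,\tanh h)=\sigma^2\{\kappa+O(\beta)\},\qquad|\kappa|\le(1+\sigma^2)^{-1}+O(\beta).$$

**Proof of Lemma 1.** For a set $A$ of one or two indices, define
$$\psi_A(t)=\log E_\mu\operatorname{sech}\Big(h-\sum_{k\in A}\theta_kY_k+t\Big).$$
Then $|\psi_A'|\le1$. The second derivative $\psi_A''$ is the variance of $\tanh$ minus the mean of $\operatorname{sech}^2$, both evaluated at the shifted argument under the correspondingly reweighted law. For $|t|\le2\beta$, this argument is within $4\beta$ of $h$, and the weights change by factors $e^{O(\beta)}$. Hence $\psi_A''(t)=-\kappa+O(\beta)$.

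The law of $Y_k$ is proportional to $\mu_k(y)\exp\psi_{\{k\}}(\theta_ky)$. This gives the first assertion.

The law of $(Y_k,Y_m)$ is proportional to $\mu_k(y)\mu_m(y')\exp\psi_{\{k,m\}}(\theta_ky+\theta_my')$. By the mean value theorem, its log odds ratio is $R=-4\theta_k\theta_m\{\kappa+O(\beta)\}$. The covariance equals $4\nu_{+-}\nu_{-+}(e^R-1)$, and $16\nu_{+-}\nu_{-+}=V_kV_m\{1+O(\beta)\}$. This gives the second assertion.

Next, $E_\nu[\tanh h\mid Y_k=y]=-\psi_{\{k\}}'(\theta_ky)$. Therefore $\operatorname{Cov}_\nu(Y_k,\tanh h)=\theta_kV_k\{\kappa+O(\beta)\}$. Multiplying by $\theta_k$ and summing gives the third assertion.

Finally, the first two assertions imply
$$\operatorname{Var}_\nu h=\sigma^2\{1-\kappa\sigma^2+O(\beta(1+\sigma^2))\}.$$
Since $\tanh$ is increasing and $1$-Lipschitz, $0\le\operatorname{Cov}_\nu(h,\tanh h)\le\operatorname{Var}_\nu h$. Substitution gives $\kappa\ge-O(\beta)$ and $\kappa(1+\sigma^2)\le1+O(\beta(1+\sigma^2))$. $\square$

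**Lemma 2** *(Conditional variance). In $\mathcal F(d,\beta)$ with $\beta\le c$, the ratio $\gamma_j=E\eta_j/v_j$ satisfies*
$$c(1+L)^{-1/2}e^{-L/2}\le\gamma_j\le1.$$

**Proof of Lemma 2.** We have $E\eta_j=E\operatorname{Var}(X_j\mid X_{N(j)})\le v_j$. Let $\pi_\pm=P(X_j=\pm1)$, and let $P_\pm$ be the corresponding conditional laws of $X_{N(j)}$. Then
$$\gamma_j=\sum_y\frac{P_+(y)P_-(y)}{\pi_+P_+(y)+\pi_-P_-(y)}\ge\sum_y\min\{P_+(y),P_-(y)\}.$$
Put $\mu=\prod_k\mu_k$ and $T=h_j-E_\mu h_j$, so that $P_\pm=\mu e^{\pm T}/E_\mu e^{\pm T}$. Hoeffding's lemma gives $E_\mu e^{\pm T}\le e^{L/2}$. Thus $\gamma_j\ge e^{-L/2-1}\mu(|T|\le1)$.

The variance $\sigma^2$ of $T$ is at most $L$. If $\sigma\le1/2$, the last probability is at least $3/4$ by Chebyshev's inequality. Otherwise we use the Berry–Esseen theorem. The independent summands of $T$ are bounded by $2\beta$, so the probability is at least $(c'-C\beta)/\sigma$ for an absolute $c'>0$. $\square$

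**Proof of Proposition 1.** Restoring an edge changes the marginal probabilities at its endpoints by factors $e^{O(\beta)}$. The variance of $\mu_k$ is therefore $v_k\{1+O(\beta)\}$.

Put $y_{jk}=v_jv_kw_{jk}$ and $\sigma_j^2=\sum_{k\in N(j)}\theta_{jk}^2v_k\le L$. By (3) and Lemma 1,
$$r_{jk}=\gamma_j(A_{jk}y_{jk}+e_{jk}),\qquad A_{jk}=1+O(\beta), \tag{6}$$
where
$$|e_{jk}|\le|\theta_{jk}|v_k\Big(\frac1{1+\sigma_j^2}+C\beta\Big)\sum_{m\in N(j)}|\theta_{jm}||y_{jm}|.$$

We apply a maximum principle, with weights that allow for arbitrarily small couplings and variances. Set
$$\varepsilon=\frac1{8(1+L)^2},\qquad\phi_{jk}=|\theta_{jk}|(v_j+\varepsilon)(v_k+\varepsilon)+\varepsilon^2\beta,\qquad M=\max_{\text{edges}}\frac{|y_{jk}|}{\phi_{jk}}.$$
Then $\varepsilon^2\beta\le\phi_{jk}\le2\beta$, and
$$\sum_{m\in N(j)}|\theta_{jm}|\phi_{jm}\le(v_j+\varepsilon)(\sigma_j^2+\varepsilon L)+\varepsilon^2L\le(v_j+\varepsilon)(\sigma_j^2+2\varepsilon L).$$
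Since $|\theta_{jk}|v_k(v_j+\varepsilon)\le\phi_{jk}$, it follows that
$$|e_{jk}|\le M\phi_{jk}\Big\{1-\frac1{1+L}+2\varepsilon L+C\beta(1+L)\Big\}\le M\phi_{jk}\Big\{1-\frac1{2(1+L)}\Big\}.$$
The last step uses $\beta(1+L)^2\le c$. The same hypothesis gives $|A_{jk}-1|\le1/\{4(1+L)\}$.

At an edge attaining $M$, both shares in (6) have the sign of $y_{jk}$. By (2),
$$1\ge\frac{(\gamma_j+\gamma_k)M\phi_{jk}}{4(1+L)}.$$
Hence $M\beta\le C(1+L)^5/\min_j\gamma_j$. On every edge, $|y_{jk}|\le2M\beta$ and $|r_{jk}|\le6M\beta$. Lemma 2 completes the proof. $\square$

**Lemma 3** *(Homogeneous hubs). For $0<\beta\le B$, there is $C_B\ge\max(1,B^2)$ such that*
$$a_D\le(\cosh\beta)^{-D},\qquad a_{D+1}\ge\frac{a_D}{\cosh^2\beta},\qquad0<s_D\le\min\Big(1,\frac{C_B}{D\beta^2}\Big).$$
*In particular, $0\le\omega_D\le1/(D-1)$ for $D\ge2$.*

**Proof of Lemma 3.** The first bound is immediate from (5). The second follows from the inequality between arithmetic and harmonic means:
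$$\tfrac12\{\operatorname{sech}(y+\beta)+\operatorname{sech}(y-\beta)\}\ge\frac1{\cosh y\cosh\beta}.$$

The quantity $Ds_D$ is the second moment of the law proportional to $P(T_D=i)\operatorname{sech}(\beta i)$, on the integers $i$ with the parity of $D$. Both factors are nonincreasing in $|i|$. By Chebyshev's association inequality, deleting either factor can only increase this moment.

Deleting the second factor gives $D$. Deleting the first gives
$$\frac{\sum_ii^2\operatorname{sech}(\beta i)}{\sum_i\operatorname{sech}(\beta i)}\le\frac{C_B}{\beta^2},$$
because the numerator is $O(\beta^{-3})$ and the denominator is at least a positive multiple of $1/\beta$, with constants depending on $B$. $\square$

**Proof of Proposition 2.** Begin with the homogeneous marginal law, and make its couplings positive. Write $w_*=w_{oo'}$, and let $G_F$ be the submatrix of $G$ on the edges of $F_m$. Their equations are
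$$G_Fw_F+G_{F,*}w_*=\mathbf 1.$$
All off-diagonal coefficients are nonpositive. Each row sum, including the column $*$, is positive because $s_D>0$. Consequently
$$w_F=\bar w+w_*\hat w,\qquad\bar w=G_F^{-1}\mathbf 1\ge0,\qquad0\le\hat w\le\mathbf 1. \tag{7}$$

By symmetry, $\bar w$ takes a common value $\bar w_i$ on the edges between levels $i$ and $i+1$. Set $\bar w_{-1}=0$, and use the subscript $(i)$ for quantities at degree $D_i$. For $0\le i\le m-1$, the equation on such an edge is
$$a_{(i)}\{(s_{(i)}+\omega_{(i)})\bar w_i-\omega_{(i)}\bar w_{i-1}\}+a_{(i+1)}\{\bar w_i-(1-s_{(i+1)})\bar w_{i+1}\}=1. \tag{8}$$
Lemma 3 and the choice of $\Delta$ give
$$s_{(i)}+\omega_{(i)}\le\min\Big(1,\frac2{i+1}\Big),\qquad s_{(i+1)}\le\frac1{2(i+1)},\qquad\frac{a_{(i)}}{a_{(i+1)}}\le A:=e^{2C_B+B^2}.$$
Using $\bar w\ge0$ in (8), we obtain
$$\bar w_{m-1}\ge\frac1{a_{(m-1)}+a_{(m)}}\ge c(\cosh\beta)^{D_m},$$
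$$\bar w_i\ge\frac{1-1/(2i+2)}{1+2A/(i+1)}\,\bar w_{i+1}\ge e^{-(1+2A)/(i+1)}\,\bar w_{i+1}.$$
Multiplying these inequalities gives $\bar w_0\ge c\,m^{-C}(\cosh\beta)^{D_m}$.

By (7), some edge at $o$ has $|w|\ge\bar w_0/2$. The matrix $H_o$ is diagonally dominant with margin $a_3s_3\ge c$. Hence
$$\max_{k\in N(o)}|r_{ok}|\ge c\,\bar w_0. \tag{9}$$

The three neighbors of $o$ are pairwise nonadjacent. By (4), each pair $k,k'$ of them satisfies $\rho|r_{ko}+r_{k'o}|\le I_0$. Solving for each of the three shares gives $|r_{ko}|\le3I_0/(2\rho)$. By (2),
$$\max_{k\in N(o)}|r_{ok}|\le1+3I_0/(2\rho). \tag{10}$$
Inequalities (9) and (10) prove the bound.

The argument involves only $G_F^{-1}$, $G_{F,*}$, $H_o^{-1}$, and the inverse of the $3\times3$ system formed from the slopes at $o$. All of these depend continuously on the marginal law on $F_m\cup\{o'\}$. In a small neighborhood of the homogeneous law, (9) therefore holds with a smaller constant, and (10) holds with $2$ in place of $3/2$. This proves the second assertion.

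For the weighted criterion of Section 6, replace $a_D$ by $\alpha(D)a_D$. If $\alpha$ is nondecreasing, the bound $A$ on successive ratios still holds. The bound on $\bar w_{m-1}$ is divided by $\alpha(D_m)$, and $H_o$ is multiplied by $\alpha(3)$. $\square$

**Proof of Proposition 3.** For $\theta$ supported on $S$, each coordinate of $\nabla l(\theta)$ averages a function, bounded by four, of a fixed set of at most $2d+2$ variables. Apply Hoeffding's inequality to every configuration of each such set. With probability at least $1-e^{-t}$, all these empirical frequencies are within $C\sqrt{t/n}$ of their means.

On this event, Taylor's theorem gives, simultaneously for all $\delta$ supported on $S$,
$$\nabla l(\theta^0+\delta)=-Q\delta+\zeta(\delta),\qquad\|\zeta(\delta)\|_\infty\le C\{\sqrt{t/n}+\|\delta\|_\infty^2\}.$$
Choose $C_1$ and then $C_2$ large. We may then assume that $2K\lambda<\theta_{\min}$ and that, on the ball $\|\delta\|_\infty\le2K\lambda$,
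$$\|\zeta(\delta)\|_\infty\le\frac{\tau\lambda}{2+4(d+1)K}.$$

Let $z$ be the sign vector. The continuous map $\delta\mapsto Q_{S,S}^{-1}\{\zeta_S(\delta)-\lambda z\}$ sends this ball into itself, so it has a fixed point. At the fixed point, the signs are correct and $\nabla_Sl=\lambda z$.

Each row of $Q_{S^c,S}$ has absolute sum at most $2(d+1)$. Thus
$$\|\nabla_{S^c}l\|_\infty\le I_0\lambda+\{1+2(d+1)K\}\|\zeta\|_\infty\le(1-\tau/2)\lambda,$$
and the KKT conditions hold.

All solutions have the same fitted values, hence the same gradient, so all are supported on $S$. For large $C_2$, every configuration of every neighborhood is observed on our event. This makes $l$ strictly concave in the coordinates in $S$, so the solution is unique. The proof for a single $l_j$ is identical. $\square$

**Proof of Proposition 4.** A solution with the correct graph also maximizes (1) restricted to $S$. Let $\theta^0+\delta$ be this restricted maximizer. For small $\lambda_0$, local strong concavity gives $\|\delta\|\le C\lambda+O_P(n^{-1/2})$, uniformly for $\lambda\le\lambda_0$.

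With probability tending to one, the signs are therefore correct for all such $\lambda$, and $\nabla_Sl=\lambda z$. Moreover, uniformly in $\lambda\le\lambda_0$,
$$\nabla l(\theta^0+\delta)=\nabla l(\theta^0)-Q\delta+O(\lambda^2)+O_P(n^{-1}).$$

Choose a non-edge $f$ and a sign $s$ with $sQ_{f,S}Q_{S,S}^{-1}z=I_0$. Eliminating $\delta$ gives
$$s\nabla_fl(\theta^0+\delta)=I_0\lambda+\xi_n+O(\lambda^2)+O_P(n^{-1}),$$
where $\xi_n=s\{\nabla_fl(\theta^0)-Q_{f,S}Q_{S,S}^{-1}\nabla_Sl(\theta^0)\}$. The KKT conditions require the left side to be at most $\lambda$. Since $I_0>1$, for sufficiently small $\lambda_0$ this forces $\xi_n\le O_P(n^{-1})$.

The variable $\xi_n$ averages independent centered scores in a fixed direction $w\ne0$. A single score is $\sum_j(X_j-\tanh h_j)g_j$. Its covariance with $\sum_jw_{jj}X_j+\sum_{j<k}w_{jk}X_jX_k$ equals $w^{\mathsf T}Qw>0$, so its variance is positive. Thus $\sqrt n\,\xi_n$ has a nondegenerate centered normal limit, and the required event has probability at most $1/2+o(1)$. $\square$
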